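# Quantum Length-Squared Sampling and Low-Rank Approximation of Positive-Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many quantum entry queries are needed to sample and select columns of an $n\times n$ positive semidefinite matrix. A length-squared sample costs $\widetilde\Theta(\sqrt n)$ queries. For each fixed $\epsilon$, a rank-$k$ approximation with relative Frobenius error $1+\epsilon$, described by column indices and a small core matrix, costs $\widetilde\Theta(k^{3/2}\sqrt n)$ queries. The lower bound holds for every approximation factor, even if the algorithm only has to name $n/8$ columns whose span contains the approximation.

# Chapter 1. Introduction

Large kernel matrices are usually approximated from a few columns, and much of the work lies in deciding which columns to use. Tian [Tia26] showed that a column of a positive semidefinite (psd) matrix $A$ can be drawn from the *length-squared distribution*

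$$\Pr[j]=\frac{\|A_{*,j}\|_2^2}{\|A\|_F^2}$$

with $O(n)$ expected entry queries; see also [BEMT26]. The sampler proposes two indices according to the diagonal and accepts them with probability $A_{ij}^2/(A_{ii}A_{jj})$.

No classical algorithm can do better, since the diagonal may have a single nonzero entry. However, a kernel entry is the result of a short computation, which a quantum computer can run in superposition, and rejection sampling is a standard source of quantum speedups. This suggests a question: *how many quantum queries does it take to find the important columns of a psd matrix?*

Direct amplitude amplification does not give a quadratic speedup. Let $A$ be diagonal with $A_{ii}=i^{-1/2}$. Tian's sampler then needs about $\sqrt{n/\log n}$ rounds of amplification, and preparing a proposal from the uniform superposition costs about $n^{1/4}$ queries per round. The total is nearly $n^{3/4}$.

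## 1.1 Our Results

We first show that $\widetilde O(\sqrt n)$ queries suffice for length-squared sampling (Theorem 3). The idea is to draw all proposals in one batch. The cost of a batch depends on the $\ell_2$ norm of its vector of inclusion probabilities, which can be polylogarithmic even when the batch has $\sqrt n$ elements.

We next consider relative-error low-rank approximation. Explicit factors cost $\Omega(n)$ quantum queries, because a factorization of $xx^\top$ with $x\in\{\pm1\}^n$ and $x_1=1$ determines the parity of $x$ [BBC+01]. We therefore output a set $T$ of $\widetilde O(k/\epsilon^2)$ indices and a psd matrix $W$ of rank at most $k$ such that

$$\|A-A_{*,T}WA_{T,*}\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2. \tag{1.1}$$

Finding $T$ takes $\widetilde O(\sqrt n\,(k/\epsilon)^{3/2})$ queries (Theorem 6). Finding $W$ increases only the dependence on $\epsilon$ (Theorem 7).

Finally, we prove that $\Omega(k^{3/2}\sqrt n/\log n)$ queries are necessary (Theorem 9). For fixed $\epsilon$ and $k\le n/\mathrm{polylog}(n)$, the two bounds match up to logarithmic factors. Table 1.1 gives a comparison with earlier work.

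| Result | Access | Task | Query complexity |
|---|---|---|---|
| [Tia26, BEMT26] | Classical | Length-squared sample | $\Theta(n)$ |
| This work | Quantum | Length-squared sample | $\widetilde\Theta(\sqrt n)$ |
| [MW17, BCW20] | Classical | Relative-error approximation | $\widetilde\Theta(nk)$ |
| [SWZ25] | Quantum | Relative-error approximation | $\widetilde O(n^{3/4}\mathrm{poly}(k))$ |
| This work | Quantum | Relative-error approximation | $\widetilde\Theta(k^{3/2}\sqrt n)$ |

Table 1.1: Bounds for psd matrices with $\epsilon$ fixed. Tildes hide polylogarithmic factors in $n$. The bound of [SWZ25] is quoted from memory, and no proof below depends on it.

Our bounds count queries, and we make no claim about gate complexity. Our sampler has inverse-polynomial error in total variation, whereas Tian's is exact.

## 1.2 Outline

Chapter 2 describes the model and the known tools that we use. Chapter 3 develops the batch sampler and applies it to length-squared sampling. Chapter 4 gives the low-rank approximation algorithm, followed by the lower bound. Chapter 5 lists open questions.

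# Chapter 2. Background

## 2.1 Preliminaries

We write $M_k$ for a best rank-$k$ approximation to $M$ and $M^+$ for its pseudoinverse. Throughout,

$$\tau:=\|A-A_k\|_F.$$

An event holds *with high probability* if it fails with probability at most $n^{-c}$, where $c$ can be made any fixed constant. The symbols $c_0,c_1,\dots$ denote sufficiently large constants.

Multiplying by an orthogonal projector cannot increase any singular value, which gives the following.

**Fact 1.** For any matrix $M$ and orthogonal projector $P$,
$$\|MP\|_F^2\le k\|MP\|_2^2+\|M-M_k\|_F^2.$$

### Nyström Approximation

For $T\subseteq[n]$, the Nyström approximation is $A\langle T\rangle=A_{*,T}A_{T,T}^+A_{T,*}$. Its residual $R=A-A\langle T\rangle$ satisfies $0\preceq R\preceq A$, so $\|R-R_k\|_F\le\tau$.

If $A$ is the Gram matrix of $u_1,\dots,u_n$, then $R_{ii}$ is the squared distance from $u_i$ to $\mathrm{span}\{u_j:j\in T\}$. It can only decrease as $T$ grows. Once $A_{T,T}$ has been read, an entry of $R$ costs $O(|T|+1)$ queries.

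## 2.2 Quantum Matrix Approximation

The entries of $A$ are finite binary strings, accessed through the unitary $|i,j,b\rangle\mapsto|i,j,b\oplus A_{ij}\rangle$. All other operations, including drawing and storing random numbers, are free.

Apers and de Wolf [AdW22] used quantum search to speed up importance sampling for graph sparsification. Apers and Gribling [AG23] extended this approach to tall matrices. Song, Woodruff, and Zhang [SWZ25] applied it to several problems, including kernel low-rank approximation, and theirs is the closest earlier result. We use two quantum algorithms as black boxes.

**Fact 2** ([DHHM06]). The positions of the $t$ largest among $N$ values can be found with $\widetilde O(\sqrt{Nt})$ evaluations, with high probability. By doubling $t$, one can list all marked items among $N$ with $\widetilde O(\sqrt{N(t+1)})$ evaluations, where $t$ is their unknown number.

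**Fact 3** ([AG23]). Given $F\in\mathbb R^{n\times t}$, one can find $H$ with $\frac12F^\top F\preceq H\preceq F^\top F$ using $\widetilde O(\sqrt{nt})$ row queries, with high probability.

Our upper bounds are on expected query counts. If a stated bound exceeds $n^2$, we read the whole matrix. Otherwise we make polynomially many subroutine calls, and we ignore the negligible event that one of them fails.

For the lower bound, we use the tightness of the general adversary method.

**Fact 4** ([HLS07, LMR+11]). Let $f$ be a nonconstant partial Boolean-valued function on strings over a finite alphabet, with bounded-error quantum query complexity $Q(f)$. There is a matrix $\Gamma$, indexed by $f^{-1}(1)\times f^{-1}(0)$, such that $\|\Gamma\|_2=1$ and $\|\Gamma^{(j)}\|_2=O(1/Q(f))$ for every position $j$. Here $\Gamma^{(j)}$ is obtained by zeroing each entry $(x,x')$ with $x_j=x'_j$.

## 2.3 Sampling Primitives

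### Weighted Sampling

Let $w_1,\dots,w_N\ge0$ be weights, not all zero, and let $E_i$ be independent standard exponential variables. The maximizer of $w_i/E_i$ has distribution proportional to $w$, and the maximum is distributed as $(\sum_iw_i)/E_1$. Fact 2 and a median of $O(\log n)$ repetitions give the following.

**Fact 5.** With $\widetilde O(\sqrt N)$ evaluations, one can sample an index proportionally to $w$. At the same cost, one can find a number in $[\sum_iw_i,\,2\sum_iw_i]$ with high probability.

### Spectral Approximation

The next statement is the matrix Bernstein inequality [Tro12], applied after whitening.

**Fact 6.** Let $\widetilde\Sigma$ be a sum of independent random psd matrices of order at most $n$, with mean $\Sigma$. Let $\lambda\ge0$ and $\eta\in(0,1)$. If every nonconstant summand is $\preceq\eta^2(\Sigma+\lambda I)/(c_0\log n)$, then with high probability
$$-\eta(\Sigma+\lambda I)\preceq\widetilde\Sigma-\Sigma\preceq\eta(\Sigma+\lambda I).$$

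### Leverage Score Sampling

A *sampling matrix* $S$ with probabilities $p_i$ contains the column $e_i/\sqrt{p_i}$ with probability $p_i$, independently for each $i$.

**Fact 7.** Let $Q$ have orthonormal columns, and let $p_i\ge\min\{1,w\|Q_{i,*}\|_2^2\}$. For every fixed matrix $E$,
$$\mathbb E\|Q^\top(SS^\top-I)E\|_F^2\le\|E\|_F^2/w.$$
If $w\ge c_0\eta^{-2}\log n$, then also $\|Q^\top SS^\top Q-I\|_2\le\eta$ with high probability.

The first claim follows by summing the variances $(1/p_i-1)\|Q_{i,*}\|_2^2\|E_{i,*}\|_2^2$. The second follows from Fact 6.

# Chapter 3. Quantum Length-Squared Sampling

Suppose that each index $i$ is to be kept independently with probability $p_i$. Searching $[n]$ for the kept indices, as in [AdW22], takes about $\sqrt{n\|p\|_1}$ evaluations. For a sample of size $\sqrt n$, this is again $n^{3/4}$. We improve the bound by sorting the indices according to their random coins before making any query.

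**Lemma 1.** *Given query access to $p\in[0,1]^n$, one can draw a sampling matrix with these probabilities using $\widetilde O(\sqrt n\,(1+\|p\|_2))$ evaluations in expectation.*

*Proof.* Draw independent uniform $u_i\in[0,1]$, and call $i$ marked if $u_i\le p_i$. For each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge1/n$, form the bucket
$$B_\rho=\{i:\rho/2<u_i\le\rho\}.$$
This requires no queries. In expectation, at most one index lies outside the buckets, and we check such indices directly.

Let $t_\rho$ be the number of marked indices in $B_\rho$. Each has $p_i>\rho/2$, and at most $4\|p\|_2^2/\rho^2$ indices satisfy this inequality. Thus $\mathbb Et_\rho\le4\|p\|_2^2/\rho$, while $\mathbb E|B_\rho|\le\rho n$. We search each bucket separately using Fact 2. By Cauchy–Schwarz,
$$\mathbb E\sqrt{|B_\rho|(t_\rho+1)}\le\sqrt{\rho n\left(1+4\|p\|_2^2/\rho\right)}\le\sqrt n\,(1+2\|p\|_2).$$
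Summing over the $O(\log n)$ buckets proves the lemma. □

We use this sampler to select a submatrix by its diagonal. Two-sided sketches of this kind are due to Musco and Woodruff [MW17], who sample by ridge leverage scores.

**Definition 1** (Diagonal sketch). Let $R\ne0$ be psd with diagonal $d$, and let $a\ge1$. Use Fact 5 to find $D\in[\|d\|_2,2\|d\|_2]$. Draw independent sampling matrices $S_1,S_2$ with probabilities $p_i=\min\{1,ad_i/D\}$. The *diagonal sketch* of $R$ with parameter $a$ consists of
$$C=RS_2,\qquad X=S_1^\top RS_2.$$

Drawing the sketch means finding $S_1$ and $S_2$, without reading $C$ or $X$. Since $\|p\|_2\le a$, this takes $\widetilde O(a\sqrt n)$ evaluations of $d$. Since $\|p\|_1\le a\sqrt n$, the matrix $X$ has $O(a\sqrt n)$ rows and columns with high probability.

**Lemma 2.** *Let $\lambda=16c_0D\log n/a$. With high probability,*
$$R^2\preceq2CC^\top+\lambda^2I,\qquad C^\top C\preceq2X^\top X+\lambda^2I.$$
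*If $a\ge c_1\log n$, then with high probability we also have $\frac12\|R\|_F^2\le\|X\|_F^2\le2\|R\|_F^2$.*

*Proof.* For $b=1,2$, put $\widetilde R_b=R^{1/2}S_bS_b^\top R^{1/2}$. Each nonconstant summand has norm at most $d_i/p_i=D/a$. Fact 6 with $\eta=1/4$ gives
$$\tfrac34R-\tfrac\lambda4I\preceq\widetilde R_b\preceq\tfrac54R+\tfrac\lambda4I. \tag{3.1}$$
Hence $CC^\top=R^{1/2}\widetilde R_2R^{1/2}\succeq\frac34R^2-\frac\lambda4R$. The first claim follows from $2\lambda R\preceq R^2+\lambda^2I$.

For the second claim, let $U=R^{1/2}S_2$ and $K=U^\top U$. Then
$$C^\top C=U^\top RU,\qquad X^\top X=U^\top\widetilde R_1U,\qquad K^2=U^\top\widetilde R_2U.$$
By (3.1),
$$2\lambda K\preceq K^2+\lambda^2I\preceq\tfrac54C^\top C+\tfrac\lambda4K+\lambda^2I,$$
so $\lambda K\preceq C^\top C+\lambda^2I$. Using (3.1) again,
$$X^\top X\succeq\tfrac34C^\top C-\tfrac\lambda4K\succeq\tfrac12C^\top C-\tfrac{\lambda^2}4I.$$

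For the last claim, we have $\lambda\le D\le2\|R\|_F$, and therefore $\|\widetilde R_2\|_2\le2\|R\|_F$. The quantity $\|C\|_F^2$ is a sum of independent terms with mean $\|R\|_F^2$. Its nonconstant terms are at most $(R^2)_{jj}/p_j\le\|R\|_2D/a$.

Given $S_2$, the quantity $\|X\|_F^2$ is a sum of independent terms with mean $\|C\|_F^2$. Its nonconstant terms are at most $(CC^\top)_{ii}/p_i\le\|\widetilde R_2\|_2D/a$. Both bounds are $O(\|R\|_F^2/a)$. Apply the scalar case of Fact 6 to each sum, with $\eta=1/10$ and with $\|R\|_F^2$ in place of $\lambda$. □

The entries of $X$ now serve as a batch of proposals for rejection sampling.

> **Algorithm 1: Quantum Length-Squared Sampling**
>
> **Input:** nonzero psd matrix $A$.
>
> Set $a=\lceil c_1\log n\rceil$. Draw a diagonal sketch of $A$ with parameter $a$, and use Fact 5 to find $\Lambda\in[4\|X\|_F^2,8\|X\|_F^2]$. Then repeat, for at most $O(\log^2n)$ rounds:
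>
> 1. Draw fresh $S_1,S_2$.
> 2. Mark each entry of $X$ independently with probability $\min\{1,X_{ij}^2/\Lambda\}$. List the $N$ marked entries using Fact 2.
> 3. If $N\le a$, then with probability $N/a$ choose a uniformly random marked entry and return its column index in $A$.
>
> If no round succeeds, return an arbitrary index.

**Theorem 3.** *For any fixed $c$, Algorithm 1 samples within total variation distance $n^{-c}$ of the length-squared distribution using $\widetilde O(\sqrt n)$ queries. Any algorithm achieving distance $1/3$ needs $\Omega(\sqrt n)$ queries.*

*Proof.* By Lemma 2, we may assume $2\|A\|_F^2\le\Lambda\le16\|A\|_F^2$. Index the entries of $X$ by their positions in $A$. A round returns the entry $(i,j)$ with probability
$$\frac1a\Pr[(i,j)\text{ is marked and }N\le a]\le\frac1a\,p_ip_j\,\frac{A_{ij}^2}{p_ip_j\Lambda}=\frac{A_{ij}^2}{a\Lambda}. \tag{3.2}$$

We show that (3.2), summed over all entries, is nearly an equality. When $\|X\|_F^2\le\Lambda$, no marking probability is truncated. In that case $N\le a$ holds with high probability, even conditioned on a given entry being marked.

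The event $\|X\|_F^2>\Lambda$ has inverse-polynomial probability by Lemma 2. Its contribution to $\mathbb E\|X\|_F^2$ is negligible, since
$$X_{ij}^2\le(d_i/p_i)(d_j/p_j)\le D^2$$
implies that $\|X\|_F^2\le4n^2\|A\|_F^2$ always.

A round therefore succeeds with probability at least $(1-\delta)\|A\|_F^2/(a\Lambda)=\Omega(1/\log n)$, where $\delta$ is any desired inverse polynomial. By (3.2), the returned entry is within distance $\delta$ of the distribution $A_{ij}^2/\|A\|_F^2$, whose column marginal is the length-squared distribution. Some round succeeds with high probability.

Each sketch costs $\widetilde O(\sqrt n)$ queries. Each search is over $\widetilde O(n)$ entries, of which $O(1)$ are marked in expectation. This gives the upper bound.

For the lower bound, sampling from $A=e_ie_i^\top$ solves unstructured search [BBBV97]. □

# Chapter 4. Relative Error Low-Rank Approximation

The error of a diagonal sketch is proportional to the $\ell_2$ norm of the diagonal. To obtain relative error, we first subtract a Nyström approximation that brings this norm down to $\widetilde O(\tau)$. We then sketch the residual and select further columns from the sketch. We may assume that $k/\epsilon\le n$.

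## 4.1 Reducing the Diagonal

A Nyström approximation can require $\Omega(\sqrt n)$ columns to achieve constant relative Frobenius error [WZ13; Tia26, Theorem 13]. We only need the *diagonal* of the residual to be small, and for this purpose $\widetilde O(k)$ columns suffice. The argument combines the peeling scheme of [CGK+17] with the leave-one-out analysis of [CLM+15].

> **Algorithm 2: Pivoting with a Growing Candidate Set**
>
> Set $h=\lceil\log_2n\rceil+1$, $b=c_2kh$, and $T_0=\emptyset$. For $m=2^{h-1},\dots,4,2,1$:
>
> 1. Make each index a candidate independently with probability $\rho=\min\{1,b/m\}$.
> 2. Add to $T_0$ the $2b$ candidates with the largest diagonal entries in $A-A\langle T_0\rangle$, breaking ties by index. If there are fewer than $2b$ candidates, add them all.

**Lemma 4.** *Algorithm 2 uses $\widetilde O(k^{3/2}\sqrt n)$ queries and returns $O(k\log^2n)$ indices. With probability at least $0.99$,*
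$$\|\mathrm{diag}(A-A\langle T_0\rangle)\|_2=O(\tau\log^{3/2}n).$$

*Proof.* By Fact 2, each round uses $\widetilde O(\sqrt{nk})$ evaluations of the residual diagonal. Each evaluation costs $\widetilde O(k)$ queries, and reading $A_{T_0,T_0}$ costs $\widetilde O(k^2)$. This proves the query bound.

Put $\theta_m=b\tau/(k\sqrt m)$. We claim that after round $m$, at most $m/2$ residual diagonal entries exceed $\theta_m$.

Let $J$ index the $\min\{m,n\}$ largest entries before the round. By induction, all entries outside $J$ are already at most $\theta_m$. Let $V$ be the set of candidates in $J$. With high probability $|V|\le2b$, and then all of $V$ is added to $T_0$. If $\rho=1$, the claim follows. Assume that $\rho=b/m<1$.

For $i\in J$, let $\delta_i$ be the $i$th diagonal entry of $A-A\langle V\setminus\{i\}\rangle$. This bounds the new residual entry and is independent of the event $i\in V$. Put $B=A_{V,V}$. For $i\in V$ and $\theta>0$,
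$$\frac1{((B+\theta I)^{-1})_{ii}}=\min_{x:\,x_i=1}x^\top(B+\theta I)x\ge\delta_i+\theta.$$
It follows that $(B(B+\theta I)^{-1})_{ii}\ge\delta_i/(\delta_i+\theta)$. Consequently,
$$\#\{i\in V:\delta_i>\theta\}\le2\,\mathrm{tr}\big(B(B+\theta I)^{-1}\big)\le2k+\frac2\theta\sum_{i\in V}(A-A_k)_{ii}.$$
The last step is Weyl's inequality, since $B$ is the sum of a matrix of rank at most $k$ and the psd matrix $(A-A_k)_{V,V}$.

Take expectations, divide by $\rho$, and use $\sum_{i\in J}(A-A_k)_{ii}\le\sqrt m\,\tau$. This gives
$$\mathbb E\,\#\{i\in J:\delta_i>\theta_m\}\le\frac{2k}\rho+\frac{2\sqrt m\,\tau}{\theta_m}=\frac{4km}b.$$
If $\tau=0$, the same final bound follows by letting $\theta\downarrow0$. By Markov's inequality, the count exceeds $m/2$ with probability at most $8/(c_2h)$. A union bound proves the claim for all rounds.

At the end, entries whose rank in decreasing order lies in $(m/2,m]$ are at most $\theta_m$. The squared norm of the diagonal is therefore at most $\sum_m m\theta_m^2=O(h^3\tau^2)$. □

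## 4.2 Column Selection

The sketch $X$ will have about $nk/\epsilon$ entries, so we cannot afford to read it. We find its dominant row space by adaptive sampling, in the manner of [DRVW06]. We store the current approximation explicitly, so that each residual entry costs one query.

**Lemma 5.** *Let $X$ have at most $s\le n$ rows and columns. With $\widetilde O(sk/\epsilon)$ queries to $X$, one can find an orthogonal projector $P$ of rank $\widetilde O(k/\epsilon)$ such that*
$$\mathbb E\|X(I-P)\|_2^2\le\frac\epsilon k\left(\|X-X_k\|_F^2+n^{-2}\|X\|_F^2\right).$$

*Proof.* We maintain a projector $P$ and an explicit matrix $\widehat X=\widehat XP$, both initially zero. Each round has two steps, in which $G=X-\widehat X$ denotes the residual at the start of the round. If $G=0$, we stop.

First, draw $t=O((k/\epsilon)\log n)$ length-squared samples from the rows of $G$. Each costs $\widetilde O(s)$ queries, by Fact 5 applied to the squared entries. Read these rows and add them to the range of $P$.

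The usual unbiased estimate of $G^\top G$ from these rows has summands of norm $\|G\|_F^2/t$, and it vanishes on the range of $I-P$. Fact 6 therefore gives $\|G(I-P)\|_2^2\le\frac\epsilon{8k}\|G\|_F^2$ with high probability. This quantity never exceeds $\|G\|_F^2$, and $X(I-P)=G(I-P)$. Hence
$$\mathbb E\|X(I-P)\|_2^2\le\frac\epsilon{4k}\|G\|_F^2. \tag{4.1}$$

Second, write $P=ZZ^\top$ with $Z$ orthonormal. Draw a sampling matrix $S$ with probabilities $\min\{1,4\|Z_{j,*}\|_2^2\}$, and add $GSS^\top P$ to $\widehat X$. This reads at most $4\,\mathrm{rank}(P)$ columns in expectation. The new residual is the orthogonal sum
$$G'=X(I-P)-G(SS^\top-I)P.$$
Facts 1 and 7, together with (4.1), give
$$\mathbb E\|G'\|_F^2\le\|X-X_k\|_F^2+\tfrac12\|G\|_F^2.$$

After $\lceil2\log_2n\rceil$ rounds, $\mathbb E\|G\|_F^2\le2\|X-X_k\|_F^2+n^{-2}\|X\|_F^2$. One more round and (4.1) finish the proof. □

> **Algorithm 3: Quantum PSD Column Selection**
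>
> **Input:** psd matrix $A$, target rank $k$, accuracy $\epsilon\in(0,1)$.
>
> 1. Run Algorithm 2, and let $R=A-A\langle T_0\rangle$. If the diagonal of $R$ is zero, return $T_0$.
> 2. Draw a diagonal sketch of $R$ with $a=c_3\sqrt{k/\epsilon}\,\log^{5/2}n$. Read $A_{i,T_0}$ for every sampled index $i$.
> 3. Apply Lemma 5 to $X$, obtaining $P=ZZ^\top$ with $Z$ orthonormal.
> 4. Draw a sampling matrix $S_3$ on the columns of $X$, with probabilities $\min\{1,w\|Z_{j,*}\|_2^2\}$ for $w=4c_0\log n/\epsilon$.
> 5. Return the union $T$ of $T_0$ and the indices in $A$ of the columns chosen by $S_3$.

**Theorem 6.** *Algorithm 3 uses $\widetilde O(\sqrt n\,(k/\epsilon)^{3/2})$ queries. With probability at least $0.9$, it returns $\widetilde O(k/\epsilon^2)$ indices such that the orthogonal projector $\Pi$ onto the range of $A_{*,T}$ satisfies*
$$\|A-\Pi A_k\Pi\|_F^2\le(1+O(\epsilon))\,\tau^2.$$

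*Proof.* We begin with the error bound. Condition on the conclusions of Lemmas 4 and 2. Our choice of $a$ gives $\lambda^2\le\epsilon\tau^2/k$.

Use $R_kS_2$ and $S_1^\top R_kS_2$ as rank-$k$ approximations to $C$ and $X$. Since $S_1$ and $S_2$ are independent,
$$\mathbb E\|C-C_k\|_F^2=O(\tau^2),\qquad\mathbb E\|X-X_k\|_F^2=O(\tau^2).$$
Also, $\mathbb E\|X\|_F^2=O(\|R\|_F^2)$, and
$$\|R\|_F^2\le\mathrm{tr}(R)^2\le n\|\mathrm{diag}(R)\|_2^2=\widetilde O(n\tau^2).$$

Put $E=C(I-P)$. Lemma 5, the second inequality of Lemma 2, and Fact 1 show that, with probability at least $0.98$,
$$\|E\|_2^2=O(\epsilon\tau^2/k),\qquad\|E\|_F^2=O(\tau^2). \tag{4.2}$$

Let $M=Z^\top S_3S_3^\top Z$. By Fact 7, $\|M^{-1}\|_2\le2$ with high probability. Since $EZ=0$,
$$CZ=CS_3S_3^\top ZM^{-1}-E(S_3S_3^\top-I)ZM^{-1}.$$
The columns of $CS_3$ are multiples of columns $R_{*,j}$ with $j\in T$. They lie in the range of $\Pi$, because $T_0\subseteq T$. Fact 7 and (4.2) now give, with probability at least $0.99$,
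$$\|(I-\Pi)CZ\|_F^2=O(\epsilon\tau^2). \tag{4.3}$$

Let $V$ be an orthonormal basis for the range of $(I-\Pi)A_k$. It has at most $k$ columns and satisfies $\Pi V=0$, so $V^\top A=V^\top R$. By the first inequality of Lemma 2, followed by (4.2) and (4.3),
$$\begin{aligned}
\|(I-\Pi)A_k\|_F^2&=\|V^\top A_k\|_F^2\le\|V^\top R\|_F^2\le2\|V^\top C\|_F^2+k\lambda^2\\
&\le2\|(I-\Pi)CZ\|_F^2+2k\|E\|_2^2+k\lambda^2=O(\epsilon\tau^2).
\end{aligned}$$

We pass to a two-sided projection as in [CW17]. In the trace inner product, $A-A_k$ is orthogonal to $A_k$. Its inner product with $\Pi A_k\Pi$ is nonnegative, since both matrices are psd. Hence
$$\|A-\Pi A_k\Pi\|_F^2\le\tau^2+\|A_k-\Pi A_k\Pi\|_F^2\le\tau^2+2\|(I-\Pi)A_k\|_F^2,$$
which proves the error bound. The bound on $|T|$ holds with high probability because $w\cdot\mathrm{rank}(P)=\widetilde O(k/\epsilon^2)$.

We now count queries. Step 1 costs $\widetilde O(k^{3/2}\sqrt n)$. Step 2 makes $\widetilde O(a\sqrt n)$ evaluations, each costing $\widetilde O(k)$ queries. After Step 2, an entry of $X$ costs $O(1)$ queries, so Step 3 costs $\widetilde O(a\sqrt n\,k/\epsilon)$. The remaining steps make no queries. □

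## 4.3 Computing the Core Matrix

The core can be obtained by sketched regression, as in the classical method of [WZZ16].

**Theorem 7.** *With $\widetilde O(k^{3/2}\sqrt n/\epsilon^4+k^2/\epsilon^8)$ queries, one can find a set $T$ of $\widetilde O(k/\epsilon^2)$ indices and a psd matrix $W$ of rank at most $k$ that satisfy (1.1) with probability at least $0.8$.*

*Proof.* Assume $\epsilon\le1/2$. Run Algorithm 3, and put $F=A_{*,T}$ and $t=|T|$. Let $Q$ be an orthonormal basis for the range of $F$.

Fact 3 gives a matrix $H$ for which $F_{i,*}H^+F_{i,*}^\top$ lies between $\|Q_{i,*}\|_2^2$ and $2\|Q_{i,*}\|_2^2$. Each such estimate costs $O(t)$ queries. Use these estimates and Fact 2 to draw independent sampling matrices $S_4,S_5$ satisfying Fact 7 with $w=c_0\epsilon^{-2}\log n$. This costs $\widetilde O(t\sqrt{nt}/\epsilon)$ queries.

Reading $S_4^\top F$, $S_5^\top F$, and $S_4^\top AS_5$ costs a further $\widetilde O(t^2/\epsilon^4)$ queries. Set
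$$W_0=(S_4^\top F)^+(S_4^\top AS_5)(F^\top S_5)^+,$$
and return the psd matrix $W$ of rank at most $k$ that minimizes $\|S_4^\top F(W-W_0)F^\top S_4\|_F$.

Let $E=A-\Pi A\Pi$. Then $Q^\top EQ=0$ and $\|E\|_F\le\|A-\Pi A_k\Pi\|_F=O(\tau)$. For $b=4,5$, put $\Xi_b=S_bS_b^\top-I$ and $M_b=Q^\top S_bS_b^\top Q$. We have
$$FW_0F^\top-\Pi A\Pi=QM_4^{-1}Q^\top(\Xi_4E+E\Xi_5+\Xi_4E\Xi_5)QM_5^{-1}Q^\top.$$
By Fact 7 and Markov's inequality, this has Frobenius norm $O(\epsilon\tau)$ with probability at least $0.99$.

Since $\|M_4-I\|_2\le\epsilon$, the objective defining $W$ is within a factor $1\pm\epsilon$ of $\|F(W-W_0)F^\top\|_F$. The matrix $\Pi A_k\Pi$ corresponds to a feasible core, and $\|\Pi A\Pi-\Pi A_k\Pi\|_F\le\tau$. Therefore
$$\|\Pi A\Pi-FWF^\top\|_F\le\|\Pi A\Pi-\Pi A_k\Pi\|_F+O(\epsilon\tau).$$
Square both sides and add $\|E\|_F^2$. By the Pythagorean theorem,
$$\|A-FWF^\top\|_F^2\le\|A-\Pi A_k\Pi\|_F^2+O(\epsilon\tau^2).$$
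Theorem 6 and a rescaling of $\epsilon$ give (1.1). □

## 4.4 A Matching Lower Bound

Algorithm 2 makes about $\sqrt{nk}$ evaluations of the residual diagonal, and each costs about $k$ queries. We show that the product of these costs is unavoidable.

We will raise $\Theta(k)$ diagonal entries of a matrix that is close to rank $\Theta(k)$. The difficulty is that an entry of a Gram matrix depends on two vectors at once, so its rows do not form independent problems. We avoid this by perturbing a *known* Gram matrix and keeping only the first-order term. Each entry then splits into one contribution from its row and one from its column.

We first describe the problem hidden in a single row. Fix $g_1,\dots,g_n\in\{0,1\}^r$. For $i\in[n]$, $y\in\{0,1\}^r$, and $z\in\{0,1\}$, form the string $x$ whose first $n$ symbols are the integers
$$x_j=\langle g_j,y\rangle+z\cdot\mathbf 1[j=i]$$
and whose last $r$ symbols are $y$. Define $f_i(x)=z$.

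**Lemma 8.** *For $0\le r\le n$, the vectors $g_j$ can be chosen so that $Q(f_i)=\Omega(1+r/\log n)$ for every $i$.*

*Proof.* Let $q=\lfloor\beta r/\log n\rfloor$ for a small constant $\beta>0$. We show that $Q(f_i)>q$. This is clear if $q=0$, so assume $r\ge(\log n)/\beta$. Identify the alphabet with $\mathbb Z_L$, where $L=r+2$.

Choose the $g_j$ independently and uniformly. Consider complex functions of $y$, with the inner product given by uniform $y$. Let $\mathcal V_i$ be the span of the functions that depend on at most $2q$ symbols of $x$ other than $x_i$. This space does not depend on $g_i$, and its dimension is at most $(2nL)^{2q}$.

For an integer $m\in(-L/2,L/2]$, let
$$\chi_{i,m}(y)=\exp\big(2\pi\mathrm i\,m\langle g_i,y\rangle/L\big).$$
Average the rank-one projector onto $\chi_{i,m}$ over $g_i$. The result is the $r$th tensor power of an equal mixture of two unit vectors with overlap $|\cos(\pi m/L)|$. Its operator norm is
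$$\left(\frac{1+|\cos(\pi m/L)|}2\right)^r.$$
Thus, for $|m|\ge L/100$,
$$\mathbb E\|\mathrm{Proj}_{\mathcal V_i}\chi_{i,m}\|^2\le(2nL)^{2q}e^{-\Omega(r)}.$$
For small enough $\beta$, the sum of these expectations over all $i$ and all such $m$ is below $(100L)^{-2}$. Fix vectors $g_j$ for which all of these projections have norm at most $1/(100L)$.

Suppose that a $q$-query algorithm computes $f_i$. Let $a_w(y)$ be its acceptance probability when $x_i$ is replaced by $w\in\mathbb Z_L$. The polynomial method [BBC+01] gives $a_w\in\mathcal V_i$. Define
$$b(s)=\mathbb E_y\,a_{\langle g_i,y\rangle+s}(y),\qquad s\in\mathbb Z_L.$$
Then $0\le b\le1$ and $b(1)-b(0)\ge1/3$. The Fourier coefficients of $b$ are
$$\widehat b(m)=\mathbb E_y\Big[\chi_{i,m}(y)\cdot\frac1L\sum_wa_w(y)e^{-2\pi\mathrm imw/L}\Big].$$
The second factor and its conjugate belong to $\mathcal V_i$ and have modulus at most one. Hence $|\widehat b(m)|\le1/(100L)$ whenever $|m|\ge L/100$.

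Deleting these frequencies leaves a trigonometric polynomial $b_0$ that is within $0.01$ of $b$ at every integer. On the real line, Bernstein's inequality gives
$$\|b_0'\|_\infty\le(2\pi/100)\|b_0\|_\infty.$$
Every real number is within $1/2$ of an integer, so $\|b_0\|_\infty\le1.01+(\pi/100)\|b_0\|_\infty$, and thus $\|b_0\|_\infty\le1.05$. It follows that $|b(1)-b(0)|\le0.02+0.07<1/3$, a contradiction. □

**Theorem 9** (Column selection lower bound). *Let $1\le k\le n/2$ and $\alpha\ge1$. Suppose that, for every psd matrix $A$, a quantum algorithm returns a set $T$ of at most $n/8$ indices such that, with probability at least $2/3$,*
$$\min_M\|A-A_{*,T}M\|_F\le\alpha\|A-A_k\|_F.$$
*Then it makes $\Omega\big(\sqrt{nk}\,(1+k/\log n)\big)$ queries in the worst case. This holds even when the entries are integers with $O(\log(\alpha n))$ bits.*

*Proof.* Set $r=\lfloor k/10\rfloor$, $\kappa=k-r$, and $\mu=\lceil\alpha n^{5/2}\rceil$. Take the vectors $g_j$ from Lemma 8.

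*The matrix.* For each $i$, let $x^{(i)}$ be an input to $f_i$ with parameters $y_i,z_i$. Define
$$A_{ij}=\mu^2\langle g_i,g_j\rangle+n^2\,\mathbf 1[i=j]+\mu\big(x^{(i)}_j+x^{(j)}_i\big).$$
A query to $A$ can be simulated by four queries to the strings. If $G$ and $Y$ have rows $g_i$ and $y_i$, then
$$A=(\mu G+Y)(\mu G+Y)^\top+2\mu\,\mathrm{diag}(z)+(n^2I-YY^\top).$$
All three terms are psd. If the support $Z$ of $z$ has size $\kappa$, the first two have total rank at most $k$. In that case $\|A-A_k\|_F\le n^{5/2}$.

Let $\Pi'$ project onto the span of the columns of $G$, the columns of $Y$, and $\{e_j:j\in T\}$. This space contains the range of $A_{*,T}$. Moreover, $\Pi'$ is the coordinate projector on $T$ plus a projector of rank at most $2r$. Therefore
$$\min_M\|A-A_{*,T}M\|_F^2\ge4\mu^2\sum_{i\in Z}\|(I-\Pi')e_i\|_2^2\ge4\mu^2\big(|Z\setminus T|-2r\big).$$
A successful output thus misses at most $2r\le2\kappa/9$ elements of $Z$. On every input with $|Z|=\kappa$,
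$$\mathbb E\,|T\cap Z|/\kappa\ge\tfrac23\cdot\tfrac79>\tfrac12. \tag{4.4}$$

*The progress measure.* We follow the adversary method [Amb02, HLS07]. Let $\Gamma_i$ be the matrix of Fact 4 for $f_i$. By Lemma 8,
$$\gamma:=\max_{i,j}\|\Gamma_i^{(j)}\|_2=O\big(1/(1+k/\log n)\big).$$
Choose unit vectors $\phi_i^0,\phi_i^1$, supported on $f_i^{-1}(0)$ and $f_i^{-1}(1)$ respectively, with $\langle\phi_i^1,\Gamma_i\phi_i^0\rangle=1$.

Store each string in its own register, and let $\Gamma_i$ act on register $i$. For $Z\subseteq[n]$, run the algorithm, with measurements deferred, on the superposition of inputs $\bigotimes_i\phi_i^{\mathbf 1[i\in Z]}$. Write $\psi_t^Z$ for the joint state after $t$ string queries.

Choose $Z$ uniformly among the sets of size $\kappa$, and choose $i$ uniformly in $Z$. Define
$$\Phi_t=\mathbb E_{Z,i}\big\langle\psi_t^Z,\Gamma_i\psi_t^{Z\setminus\{i\}}\big\rangle.$$
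Then $\Phi_0=1$, and operations other than queries do not change $\Phi_t$.

*The effect of one query.* Let $O$ be the query unitary, and let $P_i$ project onto the query addresses in string $i$. The operator $O^\dagger\Gamma_iO-\Gamma_i$ is block diagonal in the address, and it vanishes outside the range of $P_i$. At position $j$ of string $i$, it equals $O^\dagger\Gamma_i^{(j)}O-\Gamma_i^{(j)}$, which has norm at most $2\gamma$.

Given $Z$, the index $i$ is uniform over $\kappa$ values. Given $Z\setminus\{i\}$, it is uniform over $n-\kappa+1$ values. Since the $P_i$ are mutually orthogonal, Cauchy–Schwarz gives
$$|\Phi_{t+1}-\Phi_t|\le2\gamma\,\mathbb E\Big[\|P_i\psi_t^Z\|\,\|P_i\psi_t^{Z\setminus\{i\}}\|\Big]\le\frac{2\gamma}{\sqrt{\kappa(n-\kappa+1)}}. \tag{4.5}$$

*The final state.* Let $u$ and $v$ be the probabilities that $i\in T$ in the runs on $Z$ and $Z\setminus\{i\}$, averaged over $(Z,i)$. By (4.4), $u>1/2$. Since $|T|\le n/8$, we also have $v\le(n/8)/(n-\kappa+1)\le1/4$.

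The projector onto outputs containing $i$ commutes with $\Gamma_i$. Splitting both states by this projector and applying Cauchy–Schwarz gives
$$|\Phi_{\rm final}|\le\sqrt{uv}+\sqrt{(1-u)(1-v)}\le\sqrt{1-(u-v)^2}\le\sqrt{15/16}.$$
Together with (4.5), this shows that the algorithm makes $\Omega(\sqrt{nk}/\gamma)$ queries. □

Volume sampling selects $k$ columns with expected squared error at most $(k+1)\tau^2$ [DRVW06]. Taking $\alpha=\sqrt{3(k+1)}$ and applying Markov's inequality gives the following consequence.

**Corollary 1.** For $k\le n/8$, volume sampling $k$ columns of a psd matrix requires $\Omega(k^{3/2}\sqrt n/\log n)$ quantum queries.

In contrast, Theorem 3 supplies $k$ independent length-squared samples with $\widetilde O(k\sqrt n)$ queries.

# Chapter 5. Discussion

Up to logarithmic factors, quantum queries give a full quadratic speedup for length-squared sampling from a psd matrix. For relative-error approximation with fixed $\epsilon$, they reduce the cost from $\widetilde\Theta(nk)$ to $\widetilde\Theta(k^{3/2}\sqrt n)$, a gain of $\sqrt{n/k}$.

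Both algorithms depend on the $\ell_2$ norm of a diagonal, which controls the accuracy of a sketch and the cost of drawing it. The lower bound shows that the work of locating the large diagonal entries of a low-rank residual cannot be avoided.

## 5.1 Open Questions

The dependence on $\epsilon$ remains open. We have not matched the factor $\epsilon^{-3/2}$ in Theorem 6 with a lower bound, and we have not optimized the larger powers in Theorem 7.

A second question is whether volume sampling, or $k$ steps of randomly pivoted Cholesky, can be simulated with $\widetilde O(k^{3/2}\sqrt n)$ queries. Drawing the Cholesky pivots one at a time with Fact 5 costs $\widetilde O(k^2\sqrt n)$.

A third question concerns running time. Lemma 1 sorts $n$ random coins, which is free only in the query model. An implementation in time $\widetilde O(\sqrt n\,\mathrm{poly}(k/\epsilon))$ would need to represent the buckets implicitly.
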